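# The split feasibility and fixed point problem without consistency: a square-root barrier and the cost of crossing it

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of finding $x\in C\cap\operatorname{Fix}(T)$ with $Ax\in Q\cap\operatorname{Fix}(S)$ in real Hilbert spaces, where $S$ is nonexpansive and $T$ is an $L$-Lipschitzian pseudocontraction with $L>1$. In place of a solution, we assume a point of $C$ within a known distance $R$ of a given point, with residuals at most a known level $\eta\le R$. We construct an algorithm that converges strongly to a point $x\in C$ with
$$\operatorname{dist}(Ax,Q)\le\eta,\qquad \|x-Tx\|\le 2\sqrt{(1+L)\eta R}+2\eta,\qquad \|Ax-SAx\|\le\sqrt{2\|A\|\eta R}+2\eta .$$

We then determine the cost of doing better, for methods that know $A$, evaluate $S,T,P_C,P_Q$ and return a point of $C$. Let $\rho\ge\eta>0$, and let $\sigma_j$ be the singular values of $A$. Up to a factor polynomial in $R/\eta$ and a shift of $\rho$ by $O(\eta)$, the worst-case number of evaluations needed for $\|Ax-SAx\|\le\rho$ is $\prod_j\max\{1,\sqrt{2\eta R\sigma_j}/\rho\}$. A similar formula holds for $T$. The upper bounds are deterministic, and the lower bounds hold for randomized methods.

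In infinite dimensions, the best residuals attainable with boundedly many evaluations are therefore $2\sqrt{(1+L)\eta R}+O(\eta)$ and $\sqrt{2\|A\|_e\eta R}+O(\eta)$, where $\|A\|_e$ is the essential norm.

**MSC:** 47J25; 47H09; 65J15; 68Q17; 90C60

**Keywords:** split feasibility problem; inconsistent problem; pseudocontractive mapping; strong convergence; oracle complexity; singular values

## 1 Introduction

Throughout, $C$ and $Q$ are nonempty closed convex subsets of real Hilbert spaces $H_1$ and $H_2$, and $A:H_1\to H_2$ is bounded and linear. The mapping $S:H_2\to H_2$ is nonexpansive, and $T:H_1\to H_1$ is pseudocontractive and $L$-Lipschitzian with $L>1$. Yao, Agarwal, Postolache and Liou [1] studied the problem
$$\text{find } x\in C\cap\operatorname{Fix}(T)\ \text{ with }\ Ax\in Q\cap\operatorname{Fix}(S).\tag{1.1}$$
It contains two earlier problems.

(i) When $S$ and $T$ are identities, it is the split feasibility problem of Censor and Elfving [2]:
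$$x\in C,\qquad Ax\in Q.\tag{1.2}$$

(ii) When $C=H_1$ and $Q=H_2$, it is the split common fixed point problem of Censor and Segal [3]:
$$x\in\operatorname{Fix}(T),\qquad Ax\in\operatorname{Fix}(S).\tag{1.3}$$

Constraints that come from measurements or from competing prescriptions, as in radiation therapy [4], often have no common solution. One then asks for a point $x\in C$ at which the residuals
$$r_1(x)=\|x-Tx\|,\qquad r_2(x)=\|Ax-SAx\|,\qquad r_3(x)=\operatorname{dist}(Ax,Q)\tag{1.4}$$
are nearly as small as possible. We first review what the known algorithms offer.

For (1.2) the answer is complete. Byrne's CQ algorithm [5],
$$x_{n+1}=P_C\big(x_n-\tau A^*(I-P_Q)Ax_n\big),\tag{1.5}$$
minimizes the convex function $r_3$ over $C$, whether or not the minimum is zero. Recent work on inconsistent systems of convex sets includes [6].

For (1.1), the algorithm of [1] is
$$\begin{cases}u_n=P_C\big[\alpha_nu+(1-\alpha_n)(x_n-\delta A^*(I-SP_Q)Ax_n)\big],\\ x_{n+1}=(1-\beta_n)u_n+\beta_nT\big((1-\gamma_n)u_n+\gamma_nTu_n\big).\end{cases}\tag{1.6}$$
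For suitable parameters it converges strongly to the solution nearest to $u$. The proof needs the solution set $\Gamma$ to be nonempty. Sharp complexity bounds for a single nonexpansive or contractive mapping [7, 8] also presuppose a fixed point.

The functions $r_1$ and $r_2$ need not be convex. Combettes and Woodstock [9] avoid such nonconvexity by replacing inconsistent firmly nonexpansive equations with a variational inequality. For the equation $Ax=SAx$ on $C$, their model reads
$$x\in C,\qquad\langle A^*(I-S)Ax,z-x\rangle\ge0\quad\text{for all }z\in C.\tag{1.7}$$
If $\min_Cr_2=\eta$, inequality (2.1) below shows that a solution of (1.7) satisfies $r_2(x)\le\eta+\sqrt{2\eta\|A\|\operatorname{diam}C}$. Similar square-root losses occur in agnostic learning [10]. To our knowledge, it has not been determined whether this loss can be avoided for (1.1), or at what cost.

We answer these questions. Suppose that some point of $C$ within distance $R$ of $u$ has all three residuals at most $\eta$, where $0<\eta\le R$ are known. Corollary 3.4 gives a strongly convergent algorithm with the guarantees displayed in the abstract. Theorem 3.6, the main result, shows that the numbers of evaluations needed to find $x\in C$ with $r_1(x)\le\rho$, or with $r_2(x)\le\rho$, are respectively
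$$\max\Big\{1,\frac{2\sqrt{(1+L)\eta R}}{\rho}\Big\}^{\dim H_1}\qquad\text{and}\qquad\prod_{j\ge1}\max\Big\{1,\frac{\sqrt{2\eta R\,\sigma_j(A)}}{\rho}\Big\}.\tag{1.8}$$
This holds for each fixed operator $A$ and each $\rho\ge\eta$, up to a factor polynomial in $R/\eta$ and a shift of $\rho$ by $O(\eta)$. The implied constants depend only on $L$ and $\|A\|$. If both targets are imposed together, the cost lies between the maximum and the product of the two numbers. These coincide whenever $\dim H_1=\infty$. In finite dimensions they may differ by a factor of two in the logarithm.

Thus the square root is unavoidable for $T$ in infinite dimensions, and for $S$ whenever $A$ is not compact. For compact $A$, making $r_2$ of order $\eta$ costs roughly the square root of an exhaustive search. Up to a constant factor in the residual, the lower bound persists when $S$ is a proximal mapping, although it disappears for projections. We also prove a corresponding NP-hardness result for explicitly given instances.

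Several ingredients are borrowed. Our algorithm is a shrinking projection method [11]. One of its half-spaces uses Ishikawa's intermediate point [12], as in (1.6), in the manner of [13]. Searching over one combination of the unknown point and its residual is suggested by Minty's parametrization [14]. Hiding a small well is a classical lower-bound technique [15]. The main new point is that the search and the hidden well lead to the same ellipsoid, whose axes are proportional to the square roots of the singular values of $A$.

## 2 Preliminaries

A mapping $T$ is *pseudocontractive* if $I-T$ is monotone, that is,
$$\langle (I-T)x-(I-T)y,x-y\rangle\ge0\quad\text{for all }x,y.$$
A mapping $S$ is nonexpansive if and only if $G=I-S$ satisfies
$$\langle Gx-Gy,x-y\rangle\ge\tfrac12\|Gx-Gy\|^2\quad\text{for all }x,y.\tag{2.1}$$
The metric projection onto $C$ satisfies
$$\langle x-P_Cx,z-P_Cx\rangle\le0\quad\text{for all }z\in C.\tag{2.2}$$
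For any two vectors $p$ and $q$,
$$\langle p,q\rangle+\|q\|^2\ge-\tfrac14\|p\|^2.\tag{2.3}$$

We write $\mathbb B$ for a closed unit ball. A bounded linear operator $J$ between Hilbert spaces has a polar decomposition $J=U|J|$, with $|J|=(J^*J)^{1/2}$ and $\|U\|\le1$. Its *singular values* are
$$\sigma_j(J)=\sup_{\dim E=j}\ \min_{x\in E,\ \|x\|=1}\|Jx\|,$$
with $\sigma_j(J)=0$ when $j$ exceeds the dimension of the domain. We use the following consequences of the min-max principle [16, Section XIII.1].

- The $\sigma_j(J)$ decrease to the essential norm $\|J\|_e$, which is zero exactly when $J$ is compact.
- Above $\|J\|_e$, the spectrum of $|J|$ consists of the eigenvalues $\sigma_j(J)$, counted with multiplicity.
- If $g$ is continuous and increasing with $g(0)=0$, then $\sigma_j(g(|J|))=g(\sigma_j(J))$.
- If $J_0$ is the restriction of $J$ to a closed subspace of codimension at most one, then $\sigma_j(J_0)\ge\sigma_{j+1}(J)$.

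For $\rho>0$, put
$$\mathcal V(J,\rho)=\prod_{j\ge1}\max\{1,\sigma_j(J)/\rho\}\in[1,\infty].$$
The next two lemmas show that this is essentially the number of balls of radius $\rho$ needed to cover $J(\mathbb B)$. Asymptotic results of this kind are due to Dumer, Pinsker and Prelov [17]. We need a version whose losses do not depend on the dimension.

**Lemma 2.1** *Let $\sigma_k(J)>0$ and $\vartheta>1$. There is a random point $\xi\in\mathbb B$ such that, for all $y$ and all $t>0$,*
$$\mathbb P\big(\|J\xi-y\|<t\big)\le\vartheta\prod_{j=1}^k\frac{t}{\sigma_j(J)}.$$

*Proof* Restrict $J$ to the sum of $k$ subspaces that nearly attain $\sigma_1(J),\dots,\sigma_k(J)$. The first $k$ singular values of this finite-dimensional restriction can be made arbitrarily close to those of $J$. Let $E$ be the span of the corresponding right singular vectors, and let $\xi$ be uniform in the unit ball of $E$.

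Then $J\xi$ is uniform in a $k$-dimensional ellipsoid with these semi-axes. A ball of radius $t$ meets the subspace $J(E)$ in a ball of radius at most $t$. Comparing volumes proves the claim. □

**Lemma 2.2** *Let $J$ be a positive self-adjoint operator with $\mathcal V(J,\rho)<\infty$, and let $0<\delta\le1$. Then $J(\mathbb B)$ is covered by at most*
$$1+64\,\delta^{-4}\log\Big(3+\frac{3\|J\|}{\delta\rho}\Big)\mathcal V(J,\rho)$$
*closed balls of radius $(1+11\delta)\rho$ whose centers have norm at most $\|J\|$.*

*Proof* Rescale so that $(1+\delta)\rho=1$. It suffices to use balls of radius $1+5\delta$. Since $\mathcal V(J,\rho)<\infty$, we have $\|J\|_e\le\rho$. Hence the spectrum of $J$ above $1+\delta$ consists of finitely many eigenvalues $a_1\ge\dots\ge a_n$. If $n=0$, one ball centered at $0$ suffices.

Otherwise, identify the span of the corresponding eigenvectors with $\mathbb R^n$, and put $\Delta=a_1\cdots a_n$ and $b_j=\sqrt{a_j^2-1}$. Then
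$$\mathcal V(J,\rho)\ge(1+\delta)^n\Delta\ge n\delta\Delta.\tag{2.4}$$

Fix $\xi\in\mathbb R^n$ with $\|\xi\|\le1$. For $\omega\in\mathbb R^n$, define $w_j=b_j\omega_j$ and $v_j=a_j\omega_j-b_j\xi_j$. Expanding the squares gives
$$\|J\xi-w\|^2=\|\xi\|^2+\|v\|^2-\|\omega\|^2.\tag{2.5}$$
The affine map $v\mapsto\omega(v)$ is nonexpansive, has determinant $1/\Delta$, and satisfies $\|\omega(v)\|\le1+\|v\|/(1+\delta)$.

Let $p$ be the density of a random vector with uniform direction and independent length uniform on $[0,4/\delta]$. It is a nonincreasing function of the norm. Set
$$\Omega=\big\{v:\ \|v\|\le4/\delta,\ \ 0\le\|v\|-\|\omega(v)\|\le\delta^2/8\big\}.$$
On every ray from the origin, the function $\|v\|-\|\omega(v)\|$ is $2$-Lipschitzian. It is at most $0$ at the origin and at least $1$ when $\|v\|=4/\delta$. Every ray therefore meets $\Omega$ in a set of length at least $\delta^2/16$, so $\int_\Omega p\ge\delta^3/64$.

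On $\Omega$ we have $p(\omega(v))\ge p(v)$ and $\|v\|^2-\|\omega(v)\|^2\le\delta$. If $\omega$ has density $p$, then (2.5) yields
$$\mathbb P\big(\|J\xi-w\|^2\le\|\xi\|^2+\delta\big)\ge\frac1\Delta\int_\Omega p(\omega(v))\,dv\ge\frac{\delta^3}{64\Delta}.\tag{2.6}$$

The unit ball of $\mathbb R^n$ contains a $(\delta/a_1)$-net with at most $(3a_1/\delta)^n$ points. Draw $m$ independent copies of $w$, where $m$ is the least integer exceeding $64\delta^{-3}n\Delta\log(3a_1/\delta)$. By the union bound, with positive probability every net point satisfies the inequality inside (2.6) for one of these copies. Fix such a sample. By (2.4), its size is within the stated bound.

Write a point of $\mathbb B$ as $\xi+\zeta$, with $\xi\in\mathbb R^n$ and $\zeta\perp\mathbb R^n$. Take a net point $\xi'$ within $\delta/a_1$ of $\xi$, and its center $w$. Since $\|J\zeta\|\le(1+\delta)\|\zeta\|$ and $\|\xi'+\zeta\|\le1+\delta$,
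$$\|J(\xi+\zeta)-w\|\le\delta+\big((1+\delta)^4+\delta\big)^{1/2}\le1+5\delta.$$
Finally, project the centers onto $\|J\|\mathbb B$. This does not increase their distances to points of $J(\mathbb B)$. □

The last lemma is the hardness of Label Cover. It is used only in Theorem 3.10.

**Lemma 2.3** ([18, 19]) *For every $\delta\in(0,1)$ there is a finite set $\Sigma$ for which the following problem is NP-hard. The input is a bipartite graph with a map $\pi_e:\Sigma\to\Sigma$ for each edge $e=(v,v')$. A labeling $\ell$ of the vertices satisfies $e$ if $\pi_e(\ell(v))=\ell(v')$. One must distinguish inputs where some labeling satisfies all edges from inputs where every labeling satisfies at most a fraction $\delta^2$ of them.*

## 3 Main results

Fix $u\in H_1$, $R>0$ and tolerances $\eta_1,\eta_2,\eta_3\ge0$, with $\eta_1\le R$. Call an instance $(C,Q,S,T)$ *admissible* if there is a point $x^*$ with
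$$x^*\in C,\qquad\|x^*-u\|\le R,\qquad r_i(x^*)\le\eta_i\quad(i=1,2,3).\tag{3.1}$$
This hypothesis replaces $\Gamma\ne\emptyset$. Put $K=1+L$ and $\mu_i=\eta_i/R$, and define two positive operators on $H_1$:
$$J_1=2\sqrt{K\eta_1R}\;I,\qquad J_2=\sqrt{2\eta_2R}\;|A|^{1/2}.\tag{3.2}$$
We write $V_i(\rho)=\mathcal V(J_i,\rho)$. When $\eta_1=\eta_2=\eta$, these are the two numbers in (1.8).

**Algorithm 3.1** For $i=1,2$, choose a radius $\rho_i\ge0$ and an anchor $w_i\in H_1$ with $\|w_i\|\le\|J_i\|$. Let $\gamma=1/(2K)$. For $x\in H_1$, put $y=(1-\gamma)x+\gamma Tx$, write $r_i=r_i(x)$, and define
$$\begin{aligned}
h_0(x)&=x-P_Cx,& m_0(x)&=\|x-P_Cx\|^2,\\
h_1(x)&=y-Ty+\mu_1(x-u)-\sqrt{\mu_1/K}\,w_1,& m_1(x)&=\frac{r_1^2-2\eta_1r_1-\rho_1^2}{4K},\\
h_2(x)&=A^*(I-S)Ax+\mu_2|A|(x-u)-\sqrt{2\mu_2}\,|A|^{1/2}w_2,\quad& m_2(x)&=\frac{r_2^2-2\eta_2r_2-\rho_2^2}{2},\\
h_3(x)&=A^*(I-P_Q)Ax,& m_3(x)&=r_3^2-\eta_3r_3.
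\end{aligned}$$
Starting from $x_0=u$ and $D_0=H_1$, set
$$\begin{cases}D_{n+1}=\{z\in D_n:\ \langle h_i(x_n),x_n-z\rangle\ge m_i(x_n),\ i=0,1,2,3\},\\ x_{n+1}=P_{D_{n+1}}(u).\end{cases}\tag{3.3}$$
The run *breaks down* if $D_{n+1}$ does not meet $u+R\mathbb B$.

Like (1.6), each step evaluates $P_C$, $P_Q$ and $S$ once and $T$ twice. The projection in (3.3) is a finite quadratic program.

**Theorem 3.2** *Apply Algorithm 3.1 to an admissible instance, and put $s_n=\|x_{n+1}-x_n\|$.*

(i) *If $N$ steps are completed without breakdown, then $\min_{n<N}s_n\le R/\sqrt N$. For every $n<N$, the point $z_n=P_Cx_n$ satisfies*
$$\begin{aligned}r_1(z_n)&\le\rho_1+2\eta_1+13Ks_n,\\ r_2(z_n)&\le\rho_2+2\eta_2+7\|A\|s_n,\\ r_3(z_n)&\le\eta_3+2\|A\|s_n.\end{aligned}\tag{3.4}$$

(ii) *For each $x^*$ satisfying (3.1), there are points $w_i^*\in J_i(\mathbb B)$, independent of the anchors and radii, with the following property. If $\|w_i-w_i^*\|\le\rho_i$ for $i=1,2$, then the run never breaks down, and $\{x_n\}$ converges strongly to a point $\bar x\in C$ with*
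$$\|\bar x-u\|\le\|x^*-u\|,\qquad r_i(\bar x)\le\rho_i+2\eta_i\ \ (i=1,2),\qquad r_3(\bar x)\le\eta_3.$$

*Proof* Write $F=I-T$, $G=I-S$ and $a=\|A\|$. The mapping $F$ is monotone and $K$-Lipschitzian. Since $x-y=\gamma Fx$,
$$\|Fy-Fx\|\le\tfrac12r_1(x).\tag{3.5}$$

(i) For $l\ge n$ we have $x_l\in D_n$, so (2.2) gives
$$\|x_l-x_n\|^2\le\|x_l-u\|^2-\|x_n-u\|^2.\tag{3.6}$$
Thus $\sum_{n<N}s_n^2\le R^2$, which is the first assertion.

Since $x_{n+1}\in D_{n+1}$, we have $m_i(x_n)\le\|h_i(x_n)\|s_n$. For $i=0$ and $i=3$, this gives
$$\|x_n-z_n\|\le s_n,\qquad r_3(x_n)\le\eta_3+as_n.\tag{3.7}$$
Now write $r_i=r_i(x_n)$. From (3.5), $\|x_n-u\|\le R$ and $\|w_i\|\le\|J_i\|$, we obtain
$$\|h_1(x_n)\|\le\tfrac32r_1+3\eta_1,\qquad\|h_2(x_n)\|\le a(r_2+3\eta_2).$$

If $r_1>\rho_1+2\eta_1$, then
$$r_1^2\le2\eta_1r_1+\rho_1^2+6Ks_n(r_1+2\eta_1)\le(2\eta_1+\rho_1+12Ks_n)r_1.$$
If $r_2>\rho_2+2\eta_2$, then
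$$r_2^2\le2\eta_2r_2+\rho_2^2+2as_n(r_2+3\eta_2)\le(2\eta_2+\rho_2+5as_n)r_2.$$
In all cases, therefore, $r_1\le\rho_1+2\eta_1+12Ks_n$ and $r_2\le\rho_2+2\eta_2+5as_n$. The three residual functions are Lipschitzian with constants $K$, $2a$ and $a$. Together with (3.7), this proves (3.4).

(ii) Let $f^*=Fx^*$, $g^*=GAx^*$ and $A=U|A|$. Define
$$w_1^*=\tfrac12J_1\Big(\frac{f^*}{\eta_1}+\frac{x^*-u}{R}\Big),\qquad w_2^*=\tfrac12J_2\Big(\frac{U^*g^*}{\eta_2}+\frac{x^*-u}{R}\Big),$$
with $w_i^*=0$ if $\eta_i=0$. By (3.1), $w_i^*\in J_i(\mathbb B)$. Using $A^*=|A|U^*$, we find
$$\sqrt{\mu_1/K}\,w_1^*=f^*+\mu_1(x^*-u),\qquad\sqrt{2\mu_2}\,|A|^{1/2}w_2^*=A^*g^*+\mu_2|A|(x^*-u).$$
Consequently,
$$\begin{aligned}h_1(x)&=(Fy-f^*)+\mu_1(x-x^*)+\sqrt{\mu_1/K}\,(w_1^*-w_1),\\ h_2(x)&=A^*(GAx-g^*)+\mu_2|A|(x-x^*)+\sqrt{2\mu_2}\,|A|^{1/2}(w_2^*-w_2).\end{aligned}\tag{3.8}$$

We claim that
$$\langle h_i(x),x-x^*\rangle\ge m_i(x)\quad\text{for all }x\in H_1\text{ and }i=0,1,2,3.\tag{3.9}$$
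For $i=0$, this is (2.2). For $i=3$, (2.2) gives
$$\langle (I-P_Q)Ax,Ax-Ax^*\rangle\ge\langle (I-P_Q)Ax,(I-P_Q)Ax-(I-P_Q)Ax^*\rangle\ge m_3(x).$$

For $i=1$, monotonicity of $F$ and (3.5) give
$$\langle Fy-f^*,x-x^*\rangle\ge\langle Fy-f^*,x-y\rangle=\gamma\langle Fy-f^*,Fx\rangle\ge\frac{r_1(x)^2-2\eta_1r_1(x)}{4K}.$$
By (2.3) with $q=\sqrt{\mu_1}(x-x^*)$ and $p=(w_1^*-w_1)/\sqrt K$, the other two terms of $h_1$ in (3.8) contribute at least $-\rho_1^2/(4K)$.

For $i=2$, apply (2.1), and then (2.3) with $q=\sqrt{\mu_2}|A|^{1/2}(x-x^*)$ and $p=\sqrt2(w_2^*-w_2)$. This yields
$$\langle h_2(x),x-x^*\rangle\ge\tfrac12\|GAx-g^*\|^2-\tfrac12\rho_2^2\ge m_2(x),$$
and (3.9) is proved.

By (3.9), $x^*\in D_n$ for every $n$. Hence there is no breakdown, and $\|x_n-u\|\le\|x^*-u\|$. By (3.6), $\{x_n\}$ is a Cauchy sequence. In particular $s_n\to0$, and letting $n\to\infty$ in (3.4) and (3.7) completes the proof. □

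**Algorithm 3.3** Run Algorithm 3.1 with $w_1=w_2=0$ and $\rho_i=\|J_i\|$.

**Corollary 3.4** *On every admissible instance, Algorithm 3.3 converges strongly to a point $\bar x\in C$ with*
$$r_1(\bar x)\le2\sqrt{(1+L)\eta_1R}+2\eta_1,\qquad r_2(\bar x)\le\sqrt{2\|A\|\eta_2R}+2\eta_2,\qquad r_3(\bar x)\le\eta_3.$$
*If $\eta_1=\eta_2=\eta_3=0$, then $\bar x=P_\Gamma(u)$.*

*Proof* Since $\|w_i^*\|\le\|J_i\|$, Theorem 3.2(ii) applies to every $x^*$ satisfying (3.1). If all tolerances vanish, then $\bar x\in\Gamma$, and no point of $\Gamma$ is closer to $u$. □

We next ask how much it costs to improve these bounds. A *method* knows $H_1,H_2,A,u,R,L$ and the tolerances. It learns about the instance only by evaluating $P_C$, $P_Q$, $S$ or $T$ at adaptively chosen points. These points are unrestricted, and all other computation is free. A *randomized method with $N$ evaluations* is a measurable random choice of a deterministic method that makes at most $N$ evaluations.

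Let $\varepsilon>0$ and $\rho_1,\rho_2\ge\varepsilon$, and put
$$\Lambda=2+\frac{(1+L+\|A\|)R+\eta_1+\eta_2}{\varepsilon},\qquad\kappa_1=4\sqrt{\frac{L+1}{L-1}},\qquad\kappa_2=\frac12.$$
The arithmetic-geometric mean inequality gives $\|J_i\|\le\Lambda\varepsilon$.

**Algorithm 3.5** Suppose that $V_1(\rho_1)$ and $V_2(\rho_2)$ are finite.

1. If $\rho_i\ge\|J_i\|$, let $W_i=\{0\}$. Otherwise, let $W_i$ be the set of centers given by Lemma 2.2 for $J_i$, $\rho_i$ and $\delta=1/(22\Lambda)$.
2. For each $(w_1,w_2)\in W_1\times W_2$, run $\lceil(26\Lambda)^2\rceil$ steps of Algorithm 3.1 with radii $\rho_i+\varepsilon/2$.
3. Take a run that does not break down, and return $P_Cx_n$ for an index $n$ that minimizes $s_n$.

**Theorem 3.6** *There is an absolute constant $c$ for which the following statements hold.*

(i) *Let $V_1(\rho_1)$ and $V_2(\rho_2)$ be finite. On every admissible instance, Algorithm 3.5 uses at most*
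$$c\,\Lambda^{12}\,V_1(\rho_1)\,V_2(\rho_2)$$
*evaluations and returns $x\in C$ with*
$$r_1(x)\le\rho_1+2\eta_1+\varepsilon,\qquad r_2(x)\le\rho_2+2\eta_2+\varepsilon,\qquad r_3(x)\le\eta_3+\varepsilon.$$

(ii) *Let $i\in\{1,2\}$. Suppose that, on every admissible instance, a randomized method with $N$ evaluations returns $x\in C$ with $r_i(x)<\rho_i-\kappa_i\eta_i$ with probability at least $1/2$. Then*
$$N+1\ge\frac{V_i(\rho_i)}{2\Lambda}.$$
*In particular, no such method exists if $V_i(\rho_i)=\infty$.*

*Proof* (i) If $\rho_i<\|J_i\|$, then $11\delta\rho_i\le\varepsilon/2$. So in both cases of step 1, every point of $J_i(\mathbb B)$ lies within $\rho_i+\varepsilon/2$ of $W_i$. By Theorem 3.2(ii), some run does not break down.

In any such run, the selected index has $s_n\le R/(26\Lambda)$. The last terms in (3.4) are then at most $\varepsilon/2$, which gives the residual bounds. Since $\|J_i\|/\rho_i\le\Lambda$, Lemma 2.2 gives $|W_i|=O(\Lambda^5V_i(\rho_i))$. Each run uses $O(\Lambda^2)$ evaluations, and the total count follows.

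(ii) After a translation we may assume $u=0$. Write $\rho,\eta,\mu,\kappa$ for $\rho_i,\eta_i,\mu_i,\kappa_i$, and put
$$t=\rho-\kappa\eta,\qquad a_j=\sigma_j(J_i).$$
The hypothesis forces $t>0$. Since $a_1/\rho\le\Lambda$, it suffices to prove
$$N+1\ge\frac12\prod_{j=2}^{k+1}\frac{a_j}{\rho}\tag{3.10}$$
for every $k\ge1$ with $a_{k+1}>\rho$. Fix such a $k$, and note that $\mu>0$.

In each case below we construct a closed subspace $C$ and bounded linear operators $Z$ and $J$, where $J$ is defined on $C$ and
$$\sigma_j(J)\ge a_{j+1}-\kappa\eta\qquad(1\le j\le k).\tag{3.11}$$
We take $Q=H_2$. For each $\xi$ in the unit ball of $C$ we then define an admissible instance, with $x^*=R\xi$, which depends on $\xi$ only through the function
$$\varphi_\xi(y)=\min\{t,\|Zy-J\xi\|\}.\tag{3.12}$$

*Case 1: $i=2$.* Let $T=I$. Choose a unit vector $e\in H_2$, and put $C=\{x:\langle Ax,e\rangle=0\}$. Let $A_0:C\to e^\perp$ be the restriction of $A$. With $d(\sigma)=\mu/\max\{\mu,\sigma\}$, define
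$$M=d(|A_0^*|),\qquad Z=(2M-M^2)^{1/2},\qquad J=RZA_0.$$
Here $M$ and $Z$ act on $e^\perp$, and $0\le M\le I$. For $y\in e^\perp$ and $\tau\in\mathbb R$, set
$$S_\xi(y+\tau e)=(I-M)y+\varphi_\xi(y)e.$$
This mapping is nonexpansive, because $|\varphi_\xi(y)-\varphi_\xi(y')|\le\|Z(y-y')\|$ and $(I-M)^2+Z^2=I$. For $x\in C$,
$$r_2(x)^2=\|MA_0x\|^2+\varphi_\xi(A_0x)^2.\tag{3.13}$$
Since $MA_0=A_0d(|A_0|)$ and $\sigma d(\sigma)\le\mu$, we have $\|MA_0\|\le\mu$. Also $\varphi_\xi(RA_0\xi)=0$. Thus $r_2(R\xi)\le\eta$, and the instance is admissible.

It remains to check (3.11). We have $|ZA_0|=g(|A_0|)$, where
$$g(\sigma)=\begin{cases}\sigma,&\sigma\le\mu,\\ \sqrt{2\mu\sigma-\mu^2},&\sigma\ge\mu.\end{cases}$$
This function is increasing, and $g(\sigma)\ge\sqrt{2\mu\sigma}-\mu/2$ on both ranges. Therefore
$$\sigma_j(J)=Rg(\sigma_j(A_0))\ge Rg(\sigma_{j+1}(A))\ge a_{j+1}-\eta/2.$$

*Case 2: $i=1$.* Let $S=I$. Choose a unit vector $e\in H_1$, and put $C=e^\perp$. Here $\dim C\ge k$ and $a_1=\dots=a_{k+1}=2\sqrt{K\eta R}$. Set
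$$\nu=\frac{4\mu}{L-1},\qquad\lambda=1+L(1-\nu).$$
Since $a_1\sqrt\nu=\kappa\eta<\rho<a_1$, we have $\nu<1$. Hence $0<K(1-\nu)\le\lambda\le K$. On $C$, let $Z=2\sqrt{\lambda\mu}\,I$ and $J=RZ$. For $j\le k$,
$$\sigma_j(J)=2\sqrt{\lambda\eta R}\ge a_1\sqrt{1-\nu}\ge a_1-\kappa\eta,$$
which is (3.11). For $y\in C$ and $\tau\in\mathbb R$, set
$$T_\xi(y+\tau e)=(1-\mu)y-\big(L(1-\nu)\tau+\varphi_\xi(y)\big)e.$$
Then $(I-T_\xi)(y+\tau e)=\mu y+(\lambda\tau+\varphi_\xi(y))e$.

Take two points $x=y+\tau e$ and $x'=y'+\tau'e$, and put $\alpha=\|y-y'\|$ and $\beta=|\tau-\tau'|$. We have
$$\langle(I-T_\xi)x-(I-T_\xi)x',x-x'\rangle\ge\mu\alpha^2+\lambda\beta^2-2\sqrt{\lambda\mu}\,\alpha\beta\ge0,$$
so $T_\xi$ is pseudocontractive. Next, $\mu\le1$ and $4\lambda\mu\le\nu(L^2-1)$. The Cauchy-Schwarz inequality gives
$$\begin{aligned}\|T_\xi x-T_\xi x'\|^2&\le\alpha^2+\big((1-\nu)L\beta+\sqrt\nu\sqrt{L^2-1}\,\alpha\big)^2\\&\le\alpha^2+\big((1-\nu)^2+\nu\big)\big(L^2\beta^2+(L^2-1)\alpha^2\big)\le L^2(\alpha^2+\beta^2).\end{aligned}$$
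Thus $T_\xi$ is $L$-Lipschitzian. For $x\in C$,
$$r_1(x)^2=\mu^2\|x\|^2+\varphi_\xi(x)^2.\tag{3.14}$$
In particular $r_1(R\xi)\le\eta$, and the instance is admissible.

We now treat both cases together. Let $\vartheta>1$, and draw $\xi$ as in Lemma 2.1. By (3.11), every fixed $y$ satisfies
$$\mathbb P\big(\varphi_\xi(y)<t\big)\le\vartheta\prod_{j=2}^{k+1}\frac{\rho-\kappa\eta}{a_j-\kappa\eta}\le\vartheta\prod_{j=2}^{k+1}\frac{\rho}{a_j}.\tag{3.15}$$

Fix the random choices of the method, and run it with $\varphi_\xi$ replaced by the constant $t$. Its evaluations involve at most $N$ arguments of $\varphi_\xi$. Its output, if it lies in $C$, determines one more argument through (3.13) or (3.14). None of these arguments depends on $\xi$.

If $\varphi_\xi=t$ at all of them, the method behaves identically on the true instance. Its output then lies outside $C$ or has $r_i\ge t$, so it fails. By (3.15), the union bound and averaging over the random choices,
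$$\frac12\le(N+1)\,\vartheta\prod_{j=2}^{k+1}\frac{\rho}{a_j}.$$
Letting $\vartheta\downarrow1$ proves (3.10). □

If only one of $r_1,r_2$ matters, the other radius can be chosen so large that its factor in Theorem 3.6(i) equals one. With $\varepsilon=\eta$, this gives (1.8). If $\dim H_1=\infty$, then $V_1$ takes only the values $1$ and $\infty$, so the bounds also match for the joint task.

**Corollary 3.7** *Let $\dim H_1=\infty$. Let $b_i$ be the infimum of all $b$ for which some randomized method with a bounded number of evaluations returns $x\in C$ with $r_i(x)\le b$, with probability at least $1/2$, on every admissible instance. Then*
$$-\kappa_1\eta_1\le b_1-2\sqrt{(1+L)\eta_1R}\le2\eta_1,\qquad-\tfrac12\eta_2\le b_2-\sqrt{2\|A\|_e\eta_2R}\le2\eta_2.$$
*Deterministic methods approach both upper bounds simultaneously.*

*Proof* The product $V_i(\rho)$ is finite for $\rho>\|J_i\|_e$ and infinite for $\rho<\|J_i\|_e$. Apply Theorem 3.6 with $\rho_i$ near $\|J_i\|_e$ and $\varepsilon$ small. □

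For the next result, put $E(t)=\mathcal V(RA,t)$. By Lemmas 2.1 and 2.2, this is essentially the size of a $t$-net of $A(u+R\mathbb B)$, and hence the cost of searching that set exhaustively at resolution $t$.

**Corollary 3.8** *Let $A$ be compact, and let $\varepsilon=\eta_2=\eta>0$. On every admissible instance, a point of $C$ with $r_2\le5\eta$ can be found with $c\Lambda^{12}E(\eta)^{1/2}$ evaluations. For every $b\ge1$, a randomized method that finds a point of $C$ with $r_2\le b\eta$, with probability at least $1/2$ on every admissible instance, needs at least*
$$\frac{1}{2\Lambda}E\Big(\frac{(b+1)^2\eta}{2}\Big)^{1/2}-1$$
*evaluations.*

*Proof* We have $V_2(\rho)=E(\rho^2/(2\eta))^{1/2}$. In Theorem 3.6, take $\rho_1=\max\{\eta,\|J_1\|\}$. Use $\rho_2=\sqrt2\,\eta$ in part (i) and $\rho_2=(b+1)\eta$ in part (ii). □

If $S$ is known to be a projection, it can be treated like $P_Q$, and no square root is lost. This advantage does not extend to proximal mappings.

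**Corollary 3.9** *There is an absolute constant $c_0>0$ such that Theorem 3.6(ii) holds for $i=2$, with the target $r_2(x)<c_0(\rho_2-\eta_2/2)$, even if $S$ is known to be the proximal mapping of a convex function.*

*Proof* Keep the notation of Case 1. Fix a smooth function $\chi$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. Define
$$f_\xi(y+\tau e)=\frac{\|Zy\|^2+\tau^2}{4}+c_0t\tau\Big[1-\chi\Big(\frac{\|Zy-J\xi\|^2+\tau^2}{t^2}\Big)\Big].$$
In the variables $(Zy,\tau)$, the Hessian of the second term has norm at most an absolute multiple of $c_0$. Choose $c_0$ so that this norm is at most $1/2$. Since $\|Z\|\le1$, the function $f_\xi$ is then convex with a $1$-Lipschitzian gradient. By Moreau's characterization [20], $S_\xi=I-\nabla f_\xi$ is a proximal mapping.

At $x^*=R\xi$, the residual is $\frac R2\|Z^2A_0\xi\|\le R\|MA_0\xi\|\le\eta$. Wherever $\|Zy-J\xi\|\ge t$, the value $S_\xi(y+\tau e)$ does not depend on $\xi$, and $\|\nabla f_\xi(y)\|\ge c_0t$. The argument following (3.15) therefore applies unchanged. □

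The barrier is also present when the instance is given explicitly. In the next theorem $u=0$ and $R=\|A\|=1$, so Corollary 3.4 guarantees $r_2\le\sqrt{2\eta}+2\eta$ in case (a).

**Theorem 3.10** *Fix $0<\eta<1$ and $\eta<\rho<\sqrt{2\eta-\eta^2}$. Define $A:\mathbb R^n\to\mathbb R^{n+1}$ and the nonexpansive mapping $S$ by*
$$Ax=(x,0),\qquad S(y,\tau)=\big((1-\eta)y,\ \sqrt{2\eta-\eta^2}\,\max\{0,1-\|y\|\}\big).$$
*Given $n$ and a polytope $C\subset\mathbb R^n$ described by rational inequalities, it is NP-hard to distinguish between the following cases:*

(a) *some $x\in C$ with $\|x\|\le1$ has $r_2(x)\le\eta$;*

(b) *every $x\in C$ has $r_2(x)>\rho$.*

*Proof* The reduction passes through norm maximization over polytopes, whose inapproximability is known [21]. We give a direct argument.

Choose a rational $\delta>0$ with $(1-2\delta)\sqrt{2\eta-\eta^2}>\rho$. Take an input from Lemma 2.3 with $q$ vertices and $m$ edges, and repeat each edge $m$ times. Consider the vectors $p=(p_{v,a})$, indexed by vertices and labels, such that
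$$p_{v,a}\ge0,\qquad\sum_ap_{v,a}\le1,\qquad p_{v,a}\le p_{v',\pi_e(a)}\quad\text{for each edge }e=(v,v').$$
Let $C$ consist of the corresponding vectors $x=(x',x'')$, where $x'_{e,a}=p_{v,a}/m$ for $e=(v,v')$, and $x''=\delta p/q$. This polytope has a rational description of polynomial size. It contains $0$, and $\|x''\|\le\delta$ throughout it.

If a labeling satisfies every edge, its indicator vector gives $\|x'\|=1$. By convexity, $C$ then contains a unit vector, and $r_2=\eta$ there.

Now suppose that every labeling satisfies at most a fraction $\delta^2$ of the edges. Given $p$, label the vertices independently, assigning $a$ to $v$ with probability at least $p_{v,a}$. The expected fraction of satisfied edges is at least
$$\frac1{m^2}\sum_{e=(v,v')}\sum_ap_{v,a}\,p_{v',\pi_e(a)}\ge\|x'\|^2.$$
Hence $\|x\|\le2\delta$ on $C$, and so $r_2(x)\ge(1-2\delta)\sqrt{2\eta-\eta^2}>\rho$. □

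**Example 3.11** Let $H_1=H_2=L^2(0,1)$ and $(Ax)(s)=\int_0^sx(t)\,dt$, so that $\sigma_j(A)=1/(\pi(j-\frac12))$. Fix $L$, and take $R=1$, $\eta_1=\eta_3=0$ and $\eta_2=\eta$. With $\omega=2\eta/(\pi\rho^2)$, Stirling's formula gives
$$\log V_2(\rho)=\frac12\sum_{j\ge1}\max\Big\{0,\log\frac{\omega}{j-\frac12}\Big\}=\frac{\eta}{\pi\rho^2}+O\big(\log(2+\omega)\big).$$

For $0<\theta<1$, let $N_\theta(\eta)$ be the least number of evaluations that guarantees a point of $C$ with all three residuals at most $\eta^\theta$. Apply Theorem 3.6 with $\varepsilon=\rho_1=\eta$, using $\rho_2=\eta^\theta-3\eta$ in part (i) and $\rho_2=\eta^\theta+\eta$ in part (ii). As $\eta\to0$, the number $N_\theta(\eta)$ is bounded by a polynomial in $1/\eta$ when $\theta\le1/2$. For $1/2<\theta<1$,
$$N_\theta(\eta)=\exp\Big(\frac{1+o(1)}{\pi}\,\eta^{1-2\theta}\Big),$$
for deterministic and randomized methods alike.
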